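# A SHORT PROOF OF THE NON-UNIFORM BERRY–ESSEEN BOUND FOR U-STATISTICS

Claude

*Autonomous unpublished manuscript*

*Abstract:* Wang (2002) proved a normal approximation bound of order $n^{-1/2}(1+|x|)^{-p}$ for non-degenerate $U$-statistics of degree two, based on i.i.d. observations and a kernel with a finite moment of order $p\ge3$. We prove it, for every $n\ge 2$, by cutting the sample into four blocks and conditioning on three of them. The only inputs are the classical bound for i.i.d. sums and a martingale moment inequality. The proof also covers $U$-type statistics with a small remainder, where one constant in the earlier statement needs a correction.

*Key words and phrases:* Blocking, conditioning, non-uniform Berry–Esseen bound, $U$-statistic.

## 1. Introduction and Main Results

Consider i.i.d. observations $X_1,\dots,X_n$, $n\ge2$, and a symmetric Borel kernel $h$ with $Eh(X_1,X_2)=0$. The associated $U$-statistic is

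$$U_n=\binom n2^{-1}\sum_{i<j}h(X_i,X_j).\tag{1}$$

With $g(x)=Eh(x,X_1)$ and $\phi(x,y)=h(x,y)-g(x)-g(y)$, its Hoeffding decomposition reads

$$U_n=\frac2n\sum_{j=1}^ng(X_j)+\binom n2^{-1}\sum_{i<j}\phi(X_i,X_j).\tag{2}$$

We work in the non-degenerate case $0<\sigma_g^2=Eg^2(X_1)<\infty$.

The first sum in (2) is covered by classical results. Let $Y_1,Y_2,\dots$ be i.i.d. with mean 0 and variance 1, and let $\Phi$ be the standard normal distribution function. For all $n\ge1$ and $x\in R$, the Berry–Esseen theorem gives

$$\Big|P\Big(n^{-1/2}\sum_{j=1}^nY_j\le x\Big)-\Phi(x)\Big|\le An^{-1/2}E|Y_1|^3,\tag{3}$$

with $A$ absolute. For $p\ge3$, its non-uniform version is

$$\Big|P\Big(n^{-1/2}\sum_{j=1}^nY_j\le x\Big)-\Phi(x)\Big|\le A(p)(1+|x|)^{-p}n^{-1/2}E|Y_1|^p.\tag{4}$$

See Nagaev (1965) for $p=3$, and Petrov (1975, Chapter V) or Michel (1976) for general $p$.

Analogues of (3) for $U_n$ are due to Chan and Wierman (1977), Callaert and Janssen (1978) and Friedrich (1989), among others. Zhao and Chen (1983) obtained a non-uniform bound for $p=3$. Wang (2002) proved the analogue of (4) for all $p\ge3$. His proof uses (4), a moment inequality and a uniform bound for $U$-type statistics, together with expansions of characteristic functions, the smoothing inequality of Prawitz (1972) and an Edgeworth correction.

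The simplest earlier route that we know is the randomized concentration inequality of Chen and Shao (2007, Theorem 2.2), which holds for general nonlinear statistics and is also combined with (4) and moment inequalities. Its proof requires truncation, a Stein identity for an exponentially weighted random test function, leave-one-out versions of the remainder, and a fluctuation estimate for the Stein kernel.

Here we pass from (4) to $U$-statistics by a union bound, one conditioning and the Cauchy–Schwarz inequality. The result is Theorem 1.1 of Wang (2002), without the restriction $n\ge2+(E|g(X_1)|^3/\sigma_g^3)^3$ made there.

**Theorem 1.1.** *Let $p\ge3$, $E|h(X_1,X_2)|^p<\infty$ and $\sigma_g>0$. For all $n\ge2$ and $x\in R$,*

$$\begin{aligned}&\big|P\big(\sqrt nU_n/(2\sigma_g)\le x\big)-\Phi(x)\big|\\&\quad\le\frac{A(p)}{(1+|x|)^{p}\sqrt n}\Big\{\frac{E|g(X_1)|^p}{\sigma_g^p}+\frac{Eh^2(X_1,X_2)}{\sigma_g^2}+\frac{E|h(X_1,X_2)|^p}{n^{(p-1)/2}\sigma_g^p}\Big\},\end{aligned}\tag{5}$$

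*where $A(p)$ depends on $p$ alone.*

More generally, take Borel functions $\alpha$ and $\beta$, a real number $D_n$ and a statistic $V_n=V_n(X_1,\dots,X_n)$, and form the $U$-type statistic

$$T_n=n^{-1/2}\sum_{j=1}^n\alpha(X_j)+D_n\sum_{i\ne j}\beta(X_i,X_j)+V_n.\tag{6}$$

Put $\rho_s=E|\alpha(X_1)|^s$, $\lambda_s=E|\beta(X_1,X_2)|^s$ and $\mathcal L=\rho_p+\lambda_2+n^{-(p-1)/2}\lambda_p$.

**Theorem 1.2.** *Let $p\ge3$, $n\ge2$ and $\mathcal L<\infty$. Suppose that, for some positive $K$, $C_0$ and $C_1$,*

(a) *$E\alpha(X_1)=0$, $E\alpha^2(X_1)=1$, and $E[\beta(X_1,X_2)\mid X_i]=0$ for $i=1,2$;*

(b) *$|D_n|\le Kn^{-3/2}$;*

(c) *$P\big(|V_n|\ge C_0(1+|x|)n^{-1/2}\big)\le C_1(1+|x|)^{-p}n^{-1/2}$ for every $x\in R$.*

*Then, for every $x\in R$,*

$$|P(T_n\le x)-\Phi(x)|\le A(p,K)\,(1+C_0n^{-1/2})^p\,(1+|x|)^{-p}n^{-1/2}\{C_0+C_1+\mathcal L\}.\tag{7}$$

Theorem 1.2 of Wang (2002) is stated without the factor $(1+C_0n^{-1/2})^p$. This factor is at most $2^p$ when $C_0\le\sqrt n$, and it cannot be dropped in general. Indeed, fix $n$, let $\alpha(X_1)$ be standard normal, and take $\beta=0$, $V_n\equiv2v$, $C_0=4v\sqrt n$ and $C_1=1$. At $x=v$ the left side of (7) tends to 1 as $v\to\infty$, whereas the right side without the factor is $O(v^{1-p})$. Theorem 1.1 is unaffected, since there $V_n=0$.

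The idea of the proof is as follows. The quadratic term can carry the statistic across a distant level $x$ only if it is large itself, or if the linear term is both large and close to $x$. Cut the sample into four blocks. One block accounts for the size of the linear term, and at most two account for the size of the quadratic term. So a block is left over, and its sum is unlikely to fall in a prescribed short interval.

Splitting a remainder into pieces that each miss a block, and then applying a union bound and conditioning, is taken from Liu, Liu, Shao, Shi and Xu (2026, Section 3.1). They use it for uniform bounds on degenerate $U$-statistics. Setting aside a group of observations is older, and appears in the Fourier arguments of Chan and Wierman (1977) and Callaert and Janssen (1978). What we add is the extra block, which locates the large part of the linear term, and its combination with Cauchy–Schwarz, which produces the full weight $(1+|x|)^{-p}$. Our two ranges of $x$ resemble Wang's division at $x^2=8\log n$.

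Section 2 contains the proofs. Although both earlier approaches quote (4), we close by deriving it from (3), so that no non-uniform estimate has to be taken on trust. Below, $A$ is a positive constant that depends at most on $p$ and $K$ and may change from line to line. We write $\|Y\|_q=(E|Y|^q)^{1/q}$, and $I\{\cdot\}$ for an indicator.

## 2. Proofs of Main Results

**Proof of Theorem 1.1.** By (2), $\sqrt nU_n/(2\sigma_g)$ has the form (6) with

$$\alpha=g/\sigma_g,\qquad\beta=\phi/\sigma_g,\qquad D_n=\{2\sqrt n(n-1)\}^{-1}\le n^{-3/2},\qquad V_n=0.$$

The inequalities of Jensen and Minkowski give $\lambda_q\le3^q\sigma_g^{-q}E|h(X_1,X_2)|^q$ for $q=2,p$. Apply Theorem 1.2 with $K=C_0=C_1=1$, and note that $\rho_p\ge1$. $\square$

**Proof of Theorem 1.2.** Let $\eta_{ij}=\beta(X_i,X_j)+\beta(X_j,X_i)$. For a set $B$ of indices and a set $\mathcal P$ of pairs $i<j$, put

$$S_B=n^{-1/2}\sum_{j\in B}\alpha(X_j),\qquad\Lambda_{\mathcal P}=D_n\sum_{(i,j)\in\mathcal P}\eta_{ij}.$$

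Write $S$ and $\Lambda$ for the full sums, so that $T_n=S+\Lambda+V_n$. Fix $x\in R$ and set

$$\varepsilon=n^{-1/2}\rho_p,\qquad w=(1+|x|)^{-p},\qquad t=\max(|x|-1,0)/8.$$

We first record two standard estimates.

**Lemma 2.1.** *For every $\mathcal P$ and for $q=2,p$, we have $\|\Lambda_{\mathcal P}\|_q\le An^{-1/2}\lambda_q^{1/q}$.*

**Proof.** For martingale differences $d_j$ and $q\ge2$, Burkholder's (1973) inequality followed by Minkowski's gives

$$\Big\|\sum_jd_j\Big\|_q^2\le A(q)\sum_j\|d_j\|_q^2.$$

By (a), the sums $d_j=\sum_{i:(i,j)\in\mathcal P}\eta_{ij}$ are martingale differences for $\sigma(X_1,\dots,X_j)$. For fixed $j$, the $\eta_{ij}$ with $i<j$ are martingale differences for $\sigma(X_j,X_1,\dots,X_i)$. Two applications give $\|\sum_{\mathcal P}\eta_{ij}\|_q^2\le An^2\lambda_q^{2/q}$. Now use (b). $\square$

**Lemma 2.2.** *If $|B|\ge n/8$, then*

$$P(|S_B-y|\le r)\le A(r+\varepsilon)\qquad(y\in R,\ r\ge0),\tag{8}$$

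$$P(|S_B|\ge t)\le Aw(w+\varepsilon).\tag{9}$$

**Proof.** Let $b=(|B|/n)^{1/2}\in[8^{-1/2},1]$. By (4),

$$|P(S_B\le y)-\Phi(y/b)|\le A\varepsilon(1+|y|)^{-p}\qquad(y\in R),$$

and by continuity the same holds for $P(S_B<y)$. This gives (8), since $\Phi'\le1$. It also gives (9), since $1-\Phi(t/b)\le A(1+t)^{-2p}$ and $1+t\ge(1+|x|)/8$. $\square$

We now prove that

$$|P(S+\Lambda\le x)-\Phi(x)|\le Awn^{-1/2}\mathcal L.\tag{10}$$

If exactly one of $S+\Lambda\le x$ and $S\le x$ holds, then $|S-x|\le|\Lambda|$. If in addition $|\Lambda|\le(1+|x|)/2$, then $|S|\ge4t$. Therefore, with

$$G=\{|S-x|\le|\Lambda|,\ |S|\ge4t\},$$

we obtain from (4), Markov's inequality and Lemma 2.1 that

$$\begin{aligned}|P(S+\Lambda\le x)-\Phi(x)|&\le|P(S\le x)-\Phi(x)|+P\big(|\Lambda|>(1+|x|)/2\big)+P(G)\\&\le Aw(\varepsilon+n^{-p/2}\lambda_p)+P(G).\end{aligned}$$

Since $\lambda_2^{1/2}\le1+\lambda_2\le\rho_p+\lambda_2$, (10) will follow from

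$$P(G)\le Aw(\varepsilon+n^{-1/2}\lambda_2^{1/2}).\tag{11}$$

*Case 1: $w\le2\varepsilon$.* By (9), $P(G)\le P(|S|\ge t)\le Aw\varepsilon$.

*Case 2: $w>2\varepsilon$.* Here $n>4$, because $w\le1\le\rho_p$. Partition $\{1,\dots,n\}$ into blocks $B_1,\dots,B_4$, each of size at least $\lfloor n/4\rfloor\ge n/8$. By (9),

$$P(|S_{B_m}|\ge t)\le Aw^2,\qquad m=1,\dots,4.\tag{12}$$

For $1\le k\le l\le4$, let $\Lambda_{kl}$ be the part of $\Lambda$ coming from pairs with one index in $B_k$ and the other in $B_l$. Then $\Lambda$ is the sum of the ten $\Lambda_{kl}$, and $S$ is the sum of the four $S_{B_m}$. Hence $G$ is covered by the forty events

$$G_{klm}=\{|S-x|\le10|\Lambda_{kl}|,\ |S_{B_m}|\ge t\}.$$

Given $k,l,m$, choose a block $B$ different from $B_k$, $B_l$ and $B_m$, and condition on the observations outside $B$. This fixes $\Lambda_{kl}$, $S_{B_m}$ and $S-S_B$, and leaves the law of $S_B$ unchanged. Apply (8) with $y=x-(S-S_B)$ and $r=10|\Lambda_{kl}|$, and then the Cauchy–Schwarz inequality:

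$$\begin{aligned}P(G_{klm})&\le A\,E\big[(|\Lambda_{kl}|+\varepsilon)\,I\{|S_{B_m}|\ge t\}\big]\\&\le A\,(\|\Lambda_{kl}\|_2+\varepsilon)\,P(|S_{B_m}|\ge t)^{1/2}\\&\le A\,(n^{-1/2}\lambda_2^{1/2}+\varepsilon)\,w.\end{aligned}$$

The last step uses Lemma 2.1 and (12). Summing over $k,l,m$ proves (11), and so (10) holds for every $x$. This is all that Theorem 1.1 needs.

To add $V_n$, put $\kappa=C_0n^{-1/2}$ and $s=\max\{1,|x|/(1+\kappa)\}$. We have

$$P(S+\Lambda\le x-\kappa s)-P(|V_n|\ge\kappa s)\le P(T_n\le x)\le P(S+\Lambda\le x+\kappa s)+P(|V_n|\ge\kappa s),$$

and (c), applied at $s-1$, gives $P(|V_n|\ge\kappa s)\le C_1n^{-1/2}s^{-p}$. Every $y$ with $|y-x|\le\kappa s$ satisfies $1+|y|\ge s$, and hence $\Phi'(y)\le As^{-p-1}$. Using (10) at $x\pm\kappa s$, we get

$$|P(T_n\le x)-\Phi(x)|\le As^{-p}\big(n^{-1/2}\mathcal L+\kappa+C_1n^{-1/2}\big).$$

Since $1+|x|\le2(1+\kappa)s$, this is (7). $\square$

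**Proof of (4), for completeness.** The method is the classical one of truncation and Cramér tilting. The truncation step follows Chen and Shao (2007, Lemma 5.1). For tilting after this kind of truncation, see Pinelis (2012).

Put $\xi_j=n^{-1/2}Y_j$, $S=\sum_j\xi_j$ and $\varepsilon=n^{-1/2}E|Y_1|^p$, and keep $w=(1+|x|)^{-p}$. Then $nE|\xi_1|^3$, $nE|\xi_1|^p$ and $1/n$ are all at most $\varepsilon$. By a change of sign and continuity, it suffices to show that $|P(S>x)-1+\Phi(x)|\le Aw\varepsilon$ for $x\ge0$.

Rosenthal's (1970) inequality for independent centered variables states that

$$E\Big|\sum_j\xi_j\Big|^p\le A\Big\{\Big(\sum_jE\xi_j^2\Big)^{p/2}+\sum_jE|\xi_j|^p\Big\}.$$

With Markov's inequality, it bounds both $P(S>x)$ and $P(S-\xi_1>x/2)$ by $A(1+\varepsilon)w$. This settles the claim unless $\varepsilon$ is below a small absolute constant, which we now assume.

Let $\zeta_j=\min(\xi_j,1)$ and $Z=\sum_j\zeta_j\le S$. If $S>x\ge Z$, then some $\xi_j$ exceeds 1, and for that $j$ either $\xi_j>x/2$ or $S-\xi_j>x/2$. Thus

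$$0\le P(S>x)-P(Z>x)\le nP\big(\xi_1>\max(1,x/2)\big)+nP(\xi_1>1)\,P(S-\xi_1>x/2)\le Aw\varepsilon.\tag{13}$$

For real $u$ and $z=\min(u,1)$, each of

$$e^z-1-u-u^2/2,\qquad ze^z-u-u^2,\qquad z^2e^z-u^2,\qquad|z|^3e^z$$

is $O(|u|^3)$. This follows from Taylor's formula for $|u|\le1$, and from the boundedness of $z^ke^z$, $0\le k\le3$, for $|u|>1$. Take $u=\xi_1$ and integrate. We find that $M=Ee^Z=e^{1/2}\{1+O(\varepsilon)\}$. We also find that, under $dQ=M^{-1}e^Z\,dP$, the $\zeta_j$ are i.i.d., with mean and variance both of the form $\{1+O(\varepsilon)\}/n$ and third absolute central moment $O(\varepsilon/n)$. So (3), applied under $Q$, gives

$$\sup_y|Q(Z\le y)-\Phi(y-1)|=O(\varepsilon).$$

Since $e^{-y}\Phi'(y-1)=e^{-1/2}\Phi'(y)$, it follows that

$$\begin{aligned}P(Z>x)&=M\int_x^\infty e^{-y}\,Q(x<Z\le y)\,dy\\&=M\int_x^\infty e^{-y}\Phi'(y-1)\,dy+O(\varepsilon e^{-x})=1-\Phi(x)+O(\varepsilon e^{-x}).\end{aligned}$$

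Together with (13) and $e^{-x}\le Aw$, this proves (4). $\square$
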